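# The Regret and Backlog of Long Service Chains with Data-Dependent Volumes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how the regret and backlog of in-network analytics depend on the length of the service chain. We consider $r$ unit-capacity stages that can process only real data. Each stage multiplies the data volume by an independent, bounded, non-degenerate factor of mean one, which is revealed after execution. With $T\ge r$ slots, at most $2^r$ grades per stage, and a backlog budget $b$ per stage, the minimax regret against the best static flow is**
$$\Theta\Big(\min\Big\{T,\ \sqrt{rT}\,\log^{3/4}r+\frac{T\log^{3/2}r}{b}\Big\}\Big).$$
**As $r$ grows, sustaining any fixed fraction $\rho\in(0,1)$ of the capacity takes a backlog of $\Theta(\log^{3/2}r)$ per stage. Hence no policy makes such chains scalable with constant buffers. The lower bounds hold for centralized policies with early exit and count only average backlog. A local blocking rule attains them with hard buffer limits. The exponents come from the up-right matching problem of Leighton and Shor.**

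## I. Introduction

### A. Background & Motivation

Analytics services pass data through a chain of virtual network functions (VNFs). Valls, Iosifidis, de Mel and Tassiulas [1] model such chains with several grades per stage, an early-exit option, and gains that are observed only after execution. They state $O(\sqrt T)$ bounds on the regret and on the accumulated violation of flow conservation, which is the backlog. For a chain of $r$ unit-capacity stages, their regret bound is of order at least $r\sqrt T$.

Two features of their model motivate this paper. First, a VNF changes the volume of its input. In [1] the change is a fixed multiplier, but in practice it depends on the data: a detector may emit no object for one frame and two for the next. Second, dummy data is forbidden, because processing it would earn fictitious gains. Each stage therefore needs a stock of real input to stay busy.

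Classical results suggest that a constant stock per stage is enough. A series of M/M/1 queues at load $\rho$ holds $\rho/(1-\rho)$ jobs per stage, whatever its length. Lines with independent light-tailed service times also keep a positive throughput with constant buffers [2], [3]. In those systems, however, randomness only moves data between queues. Random volumes create and destroy data. This raises the question: *what regret and backlog can the best policy achieve in a long chain whose volumes depend on the data?*

### B. Methodology & Contributions

We view the volume fluctuations as noise on a grid whose axes are the stages and the slots. Every monotone curve in this grid is a cut. If the noise on its early side is negative, the missing data must be covered by backlog or paid for with idle capacity. The worst cut bends at each of $\log r$ scales, as in up-right matching [4]–[6].

The matching theorems do not apply directly, because here the policy controls the noise: an idle stage generates none. We show that a policy cannot suppress the noise near a cut without losing the throughput that crosses it. Our contributions are as follows.

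*(i) Regret–Backlog Law:* We determine the minimax regret up to constants, simultaneously in $r$, $b$ and $T\ge r$ (Theorem 1). For $T\ge r\log^{3/2}r$, the optimal factor in front of $\sqrt T$ is $\Theta(\sqrt r\log^{3/4}r)$, even with unlimited buffers.

*(ii) Scalability Threshold:* At throughput $\rho$ bounded away from zero, the least backlog per stage is $\Theta(\log^{3/2}r/(1-\rho))$, up to an additive constant (Theorem 2).

*(iii) Fixed Volumes:* The same regret law holds, for sufficiently large $T$ and $b$, in a single-grade chain with fixed volumes and random arrivals at every buffer (Theorem 3). This chain belongs to the model of [1] as stated there.

**Organization.** Sec. II defines the model, Sec. III gives the algorithm and the main theorems, Sec. IV treats extensions, and Sec. V reviews earlier work. The Appendix contains the proofs.

## II. System Model

### A. Service Chain and Volumes

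The chain has $r\ge2$ stages, and we write $L:=\lceil\log_2r\rceil$. Each stage can process one unit of data per slot. A source offers one unit per slot to stage 1, and whatever is not accepted takes the early exit. Buffer $j\in\{1,\dots,r-1\}$ lies between stages $j$ and $j+1$.

In slot $t$, stage $j<r$ multiplies the volume it processes by $1+\xi_j(t)$.

**Assumption 1.** *The variables $\xi_j(t)$ are independent, take values in $[-1,1]$, and have mean zero and variance at least $v>0$.*

For example, each processed item may yield zero or two items with equal probability.

### B. Decision Variables and Constraints

The controller chooses the amount $x_j(t)\in[0,1]$ processed by stage $j$, and the amount $d_j(t)\ge0$ that leaves buffer $j$ through the early exit. The buffers start empty and obey
$$Q_j(t)=Q_j(t-1)+(1+\xi_j(t))\,x_j(t)-x_{j+1}(t)-d_j(t)\ \ge\ 0. \tag{1}$$
The inequality excludes dummy data.

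We call $\nu=(j,t)$ a *cell*, and order the cells by $t$ and then by $j$. A *policy* may base $x_j(t)$ on the volume factors of all earlier cells, on past gains, and on private randomness. In particular, it may be centralized, and it may move data through several stages in one slot.

### C. Gains

Each stage has $K\le2^r$ grades, which share its capacity and volume factor. Grade $k$ of stage $j$ earns $g_{j,k}(t)\in[0,1/r]$ per unit, so a whole chain earns at most one per slot. The gains are arbitrary, but independent of the volume factors and of the controller's randomness. Early exit earns nothing.

The controller sends a fraction $p_{j,k}(t)$ of $x_j(t)$ to grade $k$. It then observes $F_{j,k}(t):=x_j(t)\,p_{j,k}(t)\,g_{j,k}(t)$.

## III. Online Resource Allocation

### A. Optimality Criterion

Following [1], the benchmark is the best static flow in hindsight that satisfies flow conservation in the mean. It runs every stage at full rate on its best grade.

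**Definition 1** (Regret and average backlog)**.**
$$R_T:=\mathbf E\Big[\sum_{j}\max_k\sum_{t=1}^Tg_{j,k}(t)-\sum_{j,k}\sum_{t=1}^TF_{j,k}(t)\Big],\qquad 
\bar Q_T:=\frac{1}{(r-1)T}\sum_{t=1}^T\mathbf E\|Q(t)\|_1 .$$

We average the backlog over time because the early exit can clear it in the final slot.

### B. Algorithm

Algorithm 1 combines blocking with exponential weights. A stage uses only its own gains and its two adjacent buffers.

> **Algorithm 1** (stage $j$, slot $t$, buffer size $b$)
> 1. Call the stage *starved* if $j>1$ and $Q_{j-1}(t-1)<1$.
> 2. Call it *blocked* if $j<r$ and $Q_j(t-1)>b-2$.
> 3. Set $x_j(t)=0$ if it is starved or blocked, and $x_j(t)=1$ otherwise. Set $d_j(t)=0$.
> 4. Set $p_{j,k}(t)\propto\exp\big(r\sqrt{8\ln K/T}\,\sum_{\tau<t}F_{j,k}(\tau)/p_{j,k}(\tau)\big)$.

**Theorem 1** (Regret–backlog law)**.** *Suppose Assumption 1 holds, $T\ge r$ and $b>0$. Define*
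$$\Delta:=\min\Big\{T,\ \sqrt{rT}\,L^{3/4}+\frac{TL^{3/2}}{b}\Big\}.$$
*There are an absolute constant $C$ and a constant $c=c(v)>0$ such that:*

*(i) Algorithm 1 keeps $0\le Q_j(t)\le b$ for all $j,t$, and has $R_T\le C\Delta$ for all gains.*

*(ii) If all gains equal $1/r$, every policy with $\bar Q_T\le b$ has $R_T\ge c\Delta$. This includes $b=\infty$.*

Claim (ii) holds even when the gains and the law of the volumes are known. For $T\ge rL^{3/2}$, the choice $b=\sqrt{T/r}\,L^{3/4}$ makes both the regret and the total backlog $O(\sqrt{rT}\,L^{3/4})$. No policy lowers this regret by more than a constant factor. For large $T$, none keeps the same order of regret with a smaller order of backlog.

The logarithm is not confined to heavy traffic. Let $b^*(\rho)$ be the infimum of $\limsup_T\bar Q_T$ over policies with $\liminf_T\frac1T\sum_{t\le T}\mathbf E\,x_r(t)\ge\rho$.

**Theorem 2** (Scalability threshold)**.** *Suppose Assumption 1 holds, and fix $\rho_1\in(0,1)$. There are an absolute constant $C$ and a constant $c=c(v,\rho_1)>0$ such that, for all $r\ge2$ and $\rho\in[\rho_1,1)$,*
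$$\frac{c\,L^{3/2}}{1-\rho}\ \le\ 1+b^*(\rho)\ \le\ \frac{C\,L^{3/2}}{1-\rho}.$$
*The flow rule of Algorithm 1 attains the upper bound with hard buffer limits.*

As $r\to\infty$, the best throughput therefore tends to $0$ if the backlog per stage is $o(\log^{3/2}r)$. It tends to $1$ if the backlog per stage is allowed to be $\omega(\log^{3/2}r)$.

## IV. Extensions & Discussion

*1) Fixed volumes and random arrivals:* The model of [1] has fixed volumes, but allows exogenous arrivals of every commodity. Let each stage preserve volume, let buffer $j$ receive $1+\xi_j(t)$ units from outside, and give stage $j$ capacity $j$. Then (1) becomes
$$Q_j(t)=Q_j(t-1)+x_j(t)+1+\xi_j(t)-x_{j+1}(t)-d_j(t)\ge0,\qquad 0\le x_j(t)\le j. \tag{2}$$
Take $K=1$. The benchmark is now the flow $x_j=j$.

**Theorem 3.** *Consider chain (2) under Assumption 1, with $T\ge rL^{3/2}$ and $b\ge6L^{3/2}$. Claim (ii) of Theorem 1 holds unchanged. Some policy, which decides before seeing the current arrivals, keeps $\|Q(t)\|_1\le(r-1)b$ at all times and has $R_T\le C\Delta$.*

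Hence any guarantee for the model of [1] that excludes dummy data must have regret $\Omega(\sqrt{rT}\log^{3/4}r)$ on these chains.

*2) Dummy data:* The analysis in [1] sets the ban on dummy data aside. Without the ban, running every stage at capacity gives zero regret in the lower-bound instances. The accumulated conservation error then has expected Euclidean norm at most $\sqrt{rT}$. The regret in Theorems 1 and 3 is thus entirely due to the ban.

*3) Unequal mean factors:* Suppose the factor of stage $j$ has mean $\mu_j>0$ and is at most $2\mu_j$, and that the stage has capacity $\prod_{i<j}\mu_i$. Measuring the input of each stage in units of its capacity gives model (1).

*4) Scope:* Our results concern chains whose capacities match their mean loads, with nonnegative gains. We do not determine the leading constants or treat general topologies.

## V. Related Work

**Regret and Backlog.** Trade-offs between cost and delay go back at least to Berry and Gallager [7]. Huang and Neely [8] obtain an $O(1/V)$ utility gap with $O(V)$ backlog in processing networks without underflow. Square-root regret is known for stochastic constraints [9] and for energy-harvesting constraints [10]. These works do not identify the optimal dependence on the length of a chain.

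**Long Lines of Queues.** Glynn and Whitt [11] analyze queues in series through maximal lattice paths. Martin [2] extends this to blocking, and our upper bound uses the same kind of path representation. Xia et al. [3] give conditions for the scalability of stream-processing networks with fixed buffers.

The closest superlinear law that we know is that of Burchard, Liebeherr and Ciucu [12]. They obtain $\Theta(r\log r)$ delays when a packet keeps the same exponential-tailed service time at all nodes. Our $\Theta(r\log^{3/2}r)$ total backlog arises with bounded, independent noise and holds under optimal control. To our knowledge, neither this law nor the threshold of Theorem 2 was known.

**Matching and Random Interfaces.** The $\log^{3/4}$ rate of up-right matching is due to Shor [4], Leighton and Shor [5], and Rhee and Talagrand [6]. It also appears in the random field Ising model [13] and for curves in a Brownian potential [14]. We borrow two ideas from this literature. One is a multiscale curve whose slope performs a random walk [4], [13]. The other is to bound a supremum by dyadic decomposition, rounding and counting [5], [14].

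We add the reduction from service chains and the treatment of noise that the policy can switch off. We also need estimates whose logarithm involves $r$ but not $T$ or $b$, so we prove them in full.

## VI. Conclusions

Data-dependent volumes change how service chains scale. The backlog per stage must grow as $\log^{3/2}r$, and the regret as $\sqrt{rT}\log^{3/4}r$. Central coordination, early exit and shared memory improve on local blocking by at most a constant factor. It remains open how fast the throughput decays with $r$ when the buffers are held fixed.

## Appendix

Let $u_j(t)\ge0$ be the unused capacity of stage $j$, and let $U_j(t):=\sum_{\tau\le t}u_j(\tau)$. Both (1) and (2) can be written as
$$Q_j(t)=Q_j(t-1)+\zeta_j(t)-u_j(t)+u_{j+1}(t)-d_j(t),\qquad \zeta_\nu=a_\nu\xi_\nu. \tag{3}$$
Here $a_\nu=x_\nu$ in (1), and $a_\nu=1$ in (2). In both cases $a_\nu\in[0,1]$ and $a_\nu\ge1-u_\nu$. Moreover, $a_\nu$ depends on no $\xi$ other than those of earlier cells.

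For a set $B$ of cells, $\zeta(B)$, $u(B)$ and $a(B)$ denote sums over $B$. The symbol $\lesssim$ hides absolute constants.

### A. Preliminaries

Lemma 1 is a weighted union bound. Lemma 2 shows that a suitably chosen sign correlates with whatever noise the policy leaves switched on.

**Lemma 1.** *Let $\{\omega^\iota\}$ be a finite family of deterministic arrays on the cells, with entries in $[-1,1]$. Let their description lengths satisfy $\sum_\iota e^{-\mathrm{len}(\iota)}\le1$. Then, for every $\lambda>0$,*
$$\mathbf E\max_\iota\Big\{\langle\omega^\iota,\zeta\rangle-\frac\lambda2\|\omega^\iota\|_1-\frac{\mathrm{len}(\iota)}{\lambda}\Big\}\le0 .$$

*Proof:* Hoeffding's lemma, applied cell by cell, gives $\mathbf Ee^{\lambda\langle\omega,\zeta\rangle}\le e^{\lambda^2\|\omega\|_1/2}$. So the exponential of $\lambda$ times the maximum has expectation at most $\sum_\iota e^{-\mathrm{len}(\iota)}\le1$. Apply Jensen's inequality. ∎

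**Lemma 2.** *Let $B$ be a fixed set of at most $N$ cells, where $N\ge1$, and let $M\ge2$. Let $\xi'$ be an independent copy of $\xi$, and put $S:=\sum_{\nu\in B}(\xi_\nu-\xi'_\nu)$. Using a fresh coin, draw $\sigma\in\{\pm1\}$ with conditional mean $\varphi(S/(M\sqrt N))$, where $\varphi$ clips its argument to $[-1,1]$. Then $\mathbf E\sigma=0$ and*
$$\mathbf E[\sigma\zeta(B)]\ge\frac{v}{M\sqrt N}\Big(\mathbf E\,a(B)-\frac{8|B|}{M^2}\Big).$$

*Proof:* The first claim holds because $S$ is symmetric. Fix $\nu\in B$, and condition on all the underlying independent variables except $\xi_\nu$ and the coin. This fixes $a_\nu$.

Since $\varphi$ is nondecreasing, the conditional mean of $\sigma\xi_\nu$ is nonnegative. If $|S-\xi_\nu|\le M\sqrt N-1$, no clipping occurs and this mean is at least $v/(M\sqrt N)$. We have $\mathbf E(S-\xi_\nu)^2\le2N$ and $M\sqrt N-1\ge M\sqrt N/2$. So the condition fails with probability at most $8/M^2$. Multiply by $a_\nu\in[0,1]$, take expectations, and sum over $\nu$. ∎

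### B. Proof of the Lower Bounds

**Proof outline.** Lemma 3 bounds backlog plus idleness by the noise on one side of a cut. Proposition 1 constructs a cut with a large deficit. The theorems follow by averaging over time windows.

Fix a stage $i\ge2$ and a window of slots $t_0+1,\dots,t_0+\ell$. Put
$$\Psi:=\|Q(t_0)\|_1+U_i(t_0+\ell)-U_i(t_0).$$
Take the $n\le i-1$ buffers that immediately precede stage $i$. Renumber them $1,\dots,n$, so that stage $i$ becomes stage $n+1$, and renumber the slots $1,\dots,\ell$.

A *cut* is a real sequence $0\le f(0)\le\dots\le f(n)\le\ell$. It defines two sets of cells with $1\le j\le n$:
$$A_f:=\{(j,t):1\le t\le f(j)\},\qquad P_f:=\{(j,t):f(j-1)<t\le f(j)\}.$$

**Lemma 3** (Cut inequality)**.** *For every outcome and every cut, $u(P_f)-\zeta(A_f)\le\Psi$.*

*Proof:* Let $\hat U_j(z)$ be the sum of $u_j(t)$ over the window slots $t\le z$. By (3),
$$0\le Q_j(\lfloor f(j)\rfloor)\le Q_j(0)+\sum_{1\le t\le f(j)}\zeta_j(t)-\hat U_j(f(j))+\hat U_{j+1}(f(j)).$$
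Sum over $j$. The idleness terms add up to $\hat U_{n+1}(f(n))-\hat U_1(f(0))-u(P_f)$, which is at most $\hat U_{n+1}(\ell)-u(P_f)$. ∎

**Proposition 1** (Window inequality)**.** *For each $\rho_0\in(0,1)$ there is $c_0=c_0(v,\rho_0)>0$ such that, for every policy, $i\ge2$, $t_0\ge0$ and integer $\ell\ge i$,*
$$\mathbf E\Psi\ge\min\big\{(1-\rho_0)\ell,\ c_0\sqrt{i\ell}\,(\log_2 i)^{3/4}\big\}.$$

*Proof:* Assume $\mathbf E\Psi\le(1-\rho_0)\ell$, and set $M^2:=192/\rho_0$. Below, $c$ denotes positive constants that depend only on $v$ and $\rho_0$.

*Step 1: Short chains.* Take $n=1$ and $f=(0,\ell)$, and let $B:=A_f=P_f$. Since $\mathbf E\zeta(B)=0$, Lemma 3 gives $\mathbf E\,a(B)\ge\ell-\mathbf E\,u(B)\ge\rho_0\ell$. It also gives $\Psi\ge(-\zeta(B))^+$. By Lemma 2 with $N=\ell$,
$$\mathbf E\Psi\ge\tfrac12\mathbf E|\zeta(B)|\ge\tfrac12\mathbf E[\sigma\zeta(B)]\ge c\sqrt\ell .$$
This proves the claim for bounded $i$. From now on, $i$ exceeds a large constant depending on $\rho_0$.

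*Step 2: Construction.* Let $q:=\lceil56/\rho_0\rceil$, and let $J$ be the largest integer with $n:=(4q)^{2J}\le i-1$. For $0\le k\le J$, set
$$s:=\lceil\sqrt{qJ}\rceil,\quad m:=\Big(1-\frac2q\Big)\frac\ell n,\quad\delta:=\frac ms,\quad w_k:=\frac n{(4q)^k},\quad h_k:=\frac{\delta w_k}{2q}.$$
We have $m\ge1/2$ and $w_k\ge\sqrt n$. Since $i$ is large, $h_k\ge4m\ge2$ and $\ell\ge4/\rho_0$.

We build functions $f_0,\dots,f_J$ on $[0,n]$, starting from $f_0(j):=\ell/q+mj$. The *level-$k$ blocks* are the intervals between consecutive multiples of $w_k$, and $f_k$ will be affine on each of them. Let $\Lambda_k(j)$ be the distance from $j$ to $w_k\mathbf Z$.

A block $I$ is *live* if the slope of $f_k$ on it lies in $(0,2m)$. Its *band* is then the set of cells
$$B_I:=\{(j,t):\ j\in I,\ \Lambda_k(j)\ge w_k/q,\ |t-f_k(j)|\le h_k\}.$$
Draw $\sigma_I$ for this band as in Lemma 2, with $N_k:=3w_kh_k\ge|B_I|$. Put $f_{k+1}:=f_k-\sigma_I\delta\Lambda_k$ on each live block, and $f_{k+1}:=f_k$ elsewhere.

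All slopes stay in $\{0,\delta,\dots,2m\}$, and the endpoint values stay at $\ell/q$ and $\ell-\ell/q$. Also $h_k\le\ell/(2q)$. Hence all bands lie inside the window, and $f_k+z$ is a cut whenever $|z|\le h_k$.

*Step 3: Separation.* Suppose column $j$ meets a level-$k$ band $B_I$, and let $k<k'\le J$. Then $|f_{k+1}(j)-f_k(j)|\ge2h_k$, whereas
$$|f_{k'}(j)-f_{k+1}(j)|+h_{k'}\le\sum_{l>k}\frac{\delta w_l}2\le\delta w_{k+1}=\frac{h_k}2 .$$
So all bands are disjoint. Moreover, for any $f=f_{k'}+z$ with $|z|\le h_{k'}$, the band $B_I$ lies inside $A_f$ if $\sigma_I=-1$, and outside it if $\sigma_I=1$.

By disjointness, each level reads only variables that have not been read before. Lemma 2 therefore applies conditionally on the earlier levels. In particular, the slope $f_k(j)-f_k(j-1)$ is a martingale in $k$, with variance at most $J\delta^2\le m^2/q$. By Chebyshev's inequality, it belongs to $\{0,2m\}$ with probability at most $1/q$. In a live block, at most $2w_k/q$ columns miss the band. Hence
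$$\mathbf E\,\#\{\text{columns that meet no level-}k\text{ band}\}\le3n/q. \tag{4}$$

*Step 4: The deficit of a cut.* Let $\Gamma_k:=\mathbf E\sum_I\sigma_I\zeta(B_I)$, summed over the live blocks of level $k$. Let $f=f_k+z$, where $|z|\le h_k$ and $z$ is independent of everything else. We claim that
$$-\mathbf E\,\zeta(A_f)=\tfrac12\sum_{l<k}\Gamma_l. \tag{5}$$
Put $\chi_\nu:=1/2$ if $\nu$ lies in a band of level below $k$, and $\chi_\nu:=\mathbf 1\{\nu\in A_f\}$ otherwise. The construction reads $\xi_\nu$ only after placing $\nu$ in a band. So $\chi_\nu$ does not depend on $\xi_\nu$, and $\mathbf E[\chi_\nu a_\nu\xi_\nu]=0$. By Step 3, $\mathbf 1\{\nu\in A_f\}-\chi_\nu$ equals $-\sigma_I/2$ on each such band $B_I$, and is zero elsewhere. This proves (5).

*Step 5: The policy is active on the bands.* We bound $\Gamma_k$ from below by induction on $k<J$. Suppose $\Gamma_l\ge0$ for all $l<k$. Let $\mathcal B$ be the union of the level-$k$ bands. Let $f:=f_k+z$, with $z$ independent and uniform on $[-h_k/2,h_k/2]$.

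By Lemma 3 and (5), $\mathbf E\,u(P_f)\le(1-\rho_0)\ell$. The set $P_f$ has at least $mn-1$ cells, of which at most $2m+1\le4m$ lie in any one column. Since $2m\le h_k/2$, its cells in a column that meets $\mathcal B$ all belong to $\mathcal B$. Using (4) and $a_\nu\ge1-u_\nu$, we obtain
$$\mathbf E\,a(P_f\cap\mathcal B)\ge mn-1-\frac{12mn}{q}-(1-\rho_0)\ell\ge\rho_0\ell-\frac{14\ell}q-1\ge\frac{\rho_0\ell}2 .$$
Given everything except $z$, each cell belongs to $P_f$ with probability at most $2m/h_k$. Therefore
$$\mathbf E\,a(\mathcal B)\ge\frac{h_k}{2m}\cdot\frac{\rho_0\ell}{2}\ge\frac{\rho_0nh_k}4 .$$
Since $|\mathcal B|\le3nh_k$, Lemma 2 yields
$$\Gamma_k\ge\frac{v}{M\sqrt{3w_kh_k}}\Big(\frac{\rho_0nh_k}4-\frac{24nh_k}{M^2}\Big)=\frac{v\rho_0}{8M}\,n\sqrt{\frac{\delta}{6q}}\ge c\sqrt{n\ell}\,J^{-1/4}.$$
This completes the induction.

Finally, Lemma 3 and (5) with $f=f_J$ give $\mathbf E\Psi\ge c\sqrt{n\ell}\,J^{3/4}$. The claim follows because $n\ge ci$ and $J\ge c\log i$. ∎

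*Proof of Theorem 1(ii) and of the lower bound in Theorem 3:* With all gains equal to $1/r$, we have $R_T=\frac1r\sum_i\mathbf EU_i(T)$. At least $r/2$ stages satisfy $i\ge(r+1)/2$, so it suffices to bound $\mathbf EU_i(T)$ for each of them. Proposition 1 with $\rho_0=1/2$ gives a constant $c_1=c_1(v)>0$ such that
$$\mathbf E\Psi\ge G(\ell):=\min\{\ell/2,\ c_1\sqrt{r\ell}\,L^{3/4}\}\qquad\text{for all }\ell\ge r.$$
Taking $t_0=0$ and $\ell=T$ gives $\mathbf EU_i(T)\ge G(T)$. This accounts for the term $\sqrt{rT}L^{3/4}$.

For the other term, let $b$ be finite. We may assume $b\ge L^{3/2}$, since raising $b$ to this value leaves $\Delta=T$ unchanged. Put
$$\ell:=\lceil Arb^2/L^{3/2}\rceil,\qquad A:=\max\{8,16/c_1^2\}.$$
Then $\ell\ge r$, $G(\ell)\ge4rb$, and $G(\ell)/\ell\ge cL^{3/2}/b$.

If $\ell\le T/2$, summing over $t_0=0,\dots,T-\ell$ gives $rbT+\ell\,\mathbf EU_i(T)\ge TG(\ell)/2$. If $\ell>T/2$, then $\mathbf EU_i(T)\ge G(T)\ge TG(\ell)/(2\ell)$, because $G(x)$ is nondecreasing and $G(x)/x$ is nonincreasing. In both cases,
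$$\mathbf EU_i(T)\ge\frac{TG(\ell)}{4\ell}\ge\frac{c\,TL^{3/2}}{4b}.\qquad∎$$

*Proof of the lower bound in Theorem 2:* Consider a policy with throughput at least $\rho=1-\varepsilon$ and long-run average backlog $b$. Apply Proposition 1 with $i=r$ and $\rho_0=\rho_1/2$, and average over $t_0$. For some $c_1=c_1(v,\rho_1)>0$ and all $\ell\ge r$,
$$rb+\varepsilon\ell\ge\min\{(1-\rho_0)\ell,\ c_1\sqrt{r\ell}\,L^{3/4}\}.$$
Let $X:=c_1^2rL^{3/2}/(4\varepsilon^2)$ and $\ell:=\max\{r,\lceil X\rceil\}$, so that $X\le\ell\le X+r$. If the first term attains the minimum, then $rb\ge\rho_0X$. Otherwise $rb\ge c_1^2rL^{3/2}/(4\varepsilon)-r$. Either inequality proves the claim. ∎

### C. Proof of the Upper Bounds

**Proof outline.** Lemma 4 bounds the noise collected by a path in terms of its variation. Lemma 5 turns this into a bound for paths that pay to move upstream. Such paths dominate the idleness of our policies.

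A *path* is a map $\pi:\{0,\dots,T\}\to\{1,\dots,r\}$. Let $V^+$ and $V^-$ be its total increase and decrease. Put $V:=V^++V^-$, and note that $V^+\le V^-+r$. The *weight* of the path is
$$W(\pi):=\sum_{t=1}^T\sum_{j<\pi(t)}\zeta_j(t).$$

**Lemma 4.** *There is an absolute constant $C_1$ such that, for every positive integer multiple $y$ of $w:=2^L$,*
$$\mathbf E\max_\pi\Big\{W(\pi)-C_1L^{3/4}\sqrt{T/y}\,\big(y+V(\pi)\big)\Big\}\le0 .$$

*Proof:* Put $m:=T/y$, and draw cell $(j,t)$ as the rectangle $(\frac{t-1}m,\frac tm]\times(j-1,j]$. Call a polygonal curve *forward* if its abscissa is nondecreasing and runs from $0$ to $y$. For such a curve $\gamma$, let $\omega_\nu(\gamma)$ be the fraction of cell $\nu$ that lies below it.

For two forward curves, $\|\omega(\gamma)-\omega(\gamma')\|_1$ is at most $m$ times the area between them. If they have a common parameter $\theta$ and speeds at most $3$, that region is swept by the segments $[\gamma(\theta),\gamma'(\theta)]$. Hence
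$$\|\omega(\gamma)-\omega(\gamma')\|_1\le3m\int|\gamma-\gamma'|\,d\theta. \tag{6}$$

The graph of $\pi-1$ is a forward curve with $V$ unit jumps, and $W(\pi)=\langle\omega(\pi),\zeta\rangle$. Let $\pi^{(i)}$ be the curve obtained by rounding the abscissa of every jump down to a multiple of $2^{-i}$. Then $\gamma:=\pi^{(0)}$ is a lattice curve with $y+V$ unit steps.

Put $N:=\lceil(y+V)/w\rceil$, so that $Nw\le2(y+V)$. Parametrize $\gamma$ by arclength on $[0,Nw]$, letting it rest once it reaches its endpoint.

*Coarse approximations.* Let $s:=\lceil\sqrt L\rceil$. For $0\le k\le L$, put $w_k:=w2^{-k}$ and $\eta_k:=w_k/s$. Let $\tilde\gamma_k$ interpolate $\gamma$ linearly at the multiples of $w_k$. Obtain $\gamma_k$ by rounding the vertices of $\tilde\gamma_k$ down to $\eta_k\mathbf Z^2$. Each $\gamma_k$ is forward and has speed at most $3$, and $\gamma_L=\gamma$.

For $k\ge1$, let $e_k$ be the root mean square of $|\tilde\gamma_k'-\tilde\gamma_{k-1}'|$ over $[0,Nw]$. These differences of derivatives are orthogonal, so $\sum_ke_k^2\le1$. Put $\alpha_0:=s$ and $\alpha_k:=1+se_k$. Then $\alpha_k\le2s$, and the Cauchy–Schwarz inequality gives
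$$\sum_{k=0}^L\alpha_k\le5L. \tag{7}$$

For $k\ge1$ and $0\le l\le N2^k$, define $z_{k,l}:=(\gamma_k-\gamma_{k-1})(lw_k)/\eta_k\in\mathbf Z^2$. The unrounded displacement $(\tilde\gamma_k-\tilde\gamma_{k-1})(lw_k)$ vanishes for even $l$. For odd $l$, its length is half the integral of $|\tilde\gamma_k'-\tilde\gamma_{k-1}'|$ over $[(l-1)w_k,(l+1)w_k]$. These lengths add up to at most $Nwe_k/2$. Rounding changes each coordinate of $z_{k,l}$ by at most $2$. Therefore
$$\sum_l\|z_{k,l}\|_1\lesssim N2^k\alpha_k. \tag{8}$$
Put $\omega^k:=\omega(\gamma_k)-\omega(\gamma_{k-1})$ for $k\ge1$, and $\omega^0:=\omega(\gamma_0)$. By (6) and (8),
$$\|\omega^k\|_1\lesssim mNw^22^{-k}\alpha_k/s .$$
This also holds for $k=0$, because $rT\le mNw^2$.

*Description lengths.* Give an integer $z$ the length $1+|z|$, which satisfies $\sum_ze^{-1-|z|}<1$. Describe $\gamma_0$ by $N$, its first vertex and its increments, in units of $\eta_0$. This has length $\lesssim Ns$. Describe $\gamma_k$ by appending the vectors $z_{k,l}$ to the description of $\gamma_{k-1}$.

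The first symbol $N$ determines the number of symbols at each level, so the condition of Lemma 1 holds. The level-$k$ description determines $\omega^k$, and by (8) its length satisfies
$$\mathrm{len}_k\lesssim N\sum_{l\le k}2^l\alpha_l .$$
Apply Lemma 1 at level $k$ with $\lambda_k:=2^k\sqrt{s/m}/w$. By (7), the penalties of any path add up to
$$\sum_{k=0}^L\Big(\frac{\lambda_k}2\|\omega^k\|_1+\frac{\mathrm{len}_k}{\lambda_k}\Big)\lesssim Nw\sqrt{\frac ms}\sum_{k=0}^L\sum_{l\le k}2^{l-k}\alpha_l\lesssim Nw\sqrt m\,L^{3/4}.$$

*Fine approximations.* The curve $\pi^{(i)}$ is determined by $\gamma$ and $i$ binary digits per jump. Its description has length at most $\mathrm{len}_L+iV\lesssim Nw(s+i)$. Also $\|\omega(\pi^{(i)})-\omega(\pi^{(i-1)})\|_1\le m2^{-i}V$. Apply Lemma 1 to this difference with $\lambda=2^{i/2}/\sqrt m$. The penalties add up to
$$\lesssim Nw\sqrt m\sum_{i\ge1}(s+i)2^{-i/2}\lesssim Nw\sqrt m\,L^{3/4}.$$
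Stop at the first $i\ge0$ with $2^{-i}\le m^{-1/2}$. Since $|\zeta_\nu|\le1$, the remaining error in $W(\pi)$ is at most $m2^{-i}V\le\sqrt m\,V$.

Add the inequalities from all levels, and use $Nw\le2(y+V)$. ∎

**Lemma 5.** *For every $\beta>0$,*
$$\mathbf E\max_\pi\{W(\pi)-\beta V^-(\pi)\}\lesssim\sqrt{rT}\,L^{3/4}+TL^{3/2}/\beta .$$

*Proof:* Let $y$ be the least positive multiple of $w$ for which $\vartheta:=C_1L^{3/4}\sqrt{T/y}\le\beta/2$. Then $r\le y\le2r+4C_1^2L^{3/2}T/\beta^2$. Since $V\le2V^-+y$,
$$W-\beta V^-\le W-\vartheta(y+V)+2\vartheta y .$$
By Lemma 4, the expected maximum is at most $2\vartheta y=2C_1L^{3/4}\sqrt{Ty}$. Substitute the bound on $y$. ∎

*Proof of Theorem 1(i) and of the upper bound in Theorem 2:* The rules for starving and blocking give $0\le Q_j(t)\le b$. Always $R_T\le T$, and $\Delta\ge T/6$ when $b<6$. So assume $b\ge6$.

Define $H_j(t):=U_1(t)+\sum_{i<j}Q_i(t)$. By (3),
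$$H_j(t)=H_j(t-1)+u_j(t)+\sum_{i<j}\zeta_i(t),$$
and hence $\mathbf EH_j(T)=\mathbf EU_j(T)$.

If stage $j$ is starved, then $H_j(t-1)<H_{j-1}(t-1)+1$. If it is blocked, then $H_j(t-1)<H_{j+1}(t-1)-(b-2)$. Otherwise $u_j(t)=0$. Omitting indices outside $\{1,\dots,r\}$, we get
$$H_j(t)\le\sum_{i<j}\zeta_i(t)+\max\{H_j(t-1),\ H_{j-1}(t-1)+2,\ H_{j+1}(t-1)-(b-3)\}.$$
Unrolling this recursion gives
$$H_j(T)\le\max_\pi\{W+2V^+-(b-3)V^-\}\le2r+\max_\pi\{W-(b-5)V^-\}. \tag{9}$$
Since $b-5\ge b/6$ and $T\ge r$, Lemma 5 yields
$$\mathbf EU_j(T)\lesssim\sqrt{rT}\,L^{3/4}+TL^{3/2}/b. \tag{10}$$
Dividing by $T$ and letting $T\to\infty$ proves the upper bound in Theorem 2.

Step 4 of the algorithm runs exponential weights on the rewards $r\,x_j(t)\,g_{j,k}(t)\in[0,1]$. For any reward sequence in $[0,1]^K$, this method has regret at most $\sqrt{(T\ln K)/2}$ [15, Thm. 2.2]. Each idle slot of a stage loses at most a further $1/r$. Thus
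$$R_T\le\frac1r\sum_j\mathbf EU_j(T)+\sqrt{(T\ln K)/2}.$$
The claim follows from (10) and $K\le2^r$. ∎

*Proof of the upper bound in Theorem 3:* At the start of each slot, reduce the total backlog to at most $(r-1)(b-2)$ through the early exit, emptying the lowest-numbered buffers first. Let $Q'$ be the remaining backlog. Set $x_1=1$ and $x_{j+1}=\min\{j+1,\ x_j+Q'_j\}$. All buffers stay nonnegative. Since $x_r\ge x_1$, the total after the arrivals is at most $(r-1)b$.

Let $H_j(t)$ be the total amount that has exited, plus $\sum_{i<j}Q_i(t)$. The exit step changes $H_j(t-1)$ to
$$H_j'=\max\{H_j(t-1),\ H_r(t-1)-(r-1)(b-2)\}.$$
Induction on $j$ gives $x_j=\min_{i\le j}\{i+H_j'-H_i'\}$. Consequently,
$$H_j(t)=H_j'+u_j(t)+\sum_{i<j}\zeta_i(t)=\max_{i\le j}\{H_i'+j-i\}+\sum_{i<j}\zeta_i(t).$$
The first equality shows that $\mathbf EU_j(T)\le\mathbf EH_j(T)$. In the second, a path reaches $j$ in one of two ways. It comes from some $i\le j$ and gains $j-i$. Or it comes from $r$ and pays at least $(r-1)(b-3)\ge(r-j)(b-3)$. So (9) and (10) hold again.

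Finally, $R_T\le\frac1r\sum_j\mathbf EU_j(T)$, and the right side of (10) is at most $2\Delta$ in the stated range. ∎

## References

[1] V. Valls, G. Iosifidis, G. de Mel, and L. Tassiulas, "Online network flow optimization for multi-grade service chains," in *Proc. of IEEE INFOCOM*, 2020.

[2] J. B. Martin, "Large tandem queueing networks with blocking," *Queueing Systems*, vol. 41, 2002.

[3] C. H. Xia, Z. Liu, D. Towsley, and M. Lelarge, "Scalability of fork/join queueing networks with blocking," in *Proc. of ACM SIGMETRICS*, 2007.

[4] P. W. Shor, "The average-case analysis of some on-line algorithms for bin packing," *Combinatorica*, vol. 6, 1986.

[5] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[6] W. T. Rhee and M. Talagrand, "Exact bounds for the stochastic upward matching problem," *Trans. Amer. Math. Soc.*, vol. 307, 1988.

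[7] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. on Information Theory*, vol. 48, 2002.

[8] L. Huang and M. J. Neely, "Utility optimal scheduling in processing networks," *Performance Evaluation*, vol. 68, 2011.

[9] H. Yu, M. J. Neely, and X. Wei, "Online convex optimization with stochastic constraints," in *Proc. of NIPS*, 2017.

[10] K. Asgari and M. J. Neely, "Bregman-style online convex optimization with energy harvesting constraints," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, 2020.

[11] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Annals of Applied Probability*, vol. 1, 1991.

[12] A. Burchard, J. Liebeherr, and F. Ciucu, "On superlinear scaling of network delays," *IEEE/ACM Trans. on Networking*, vol. 19, 2011.

[13] J. Ding and M. Wirth, "Correlation length of the two-dimensional random field Ising model via greedy lattice animal," *Duke Mathematical Journal*, vol. 172, 2023.

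[14] F. Otto, M. Palmieri, and C. Wagner, "On minimizing curves in a Brownian potential," arXiv:2503.12471, 2025.

[15] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.
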